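# Convergence and Complexity of Active-Set Descent Without Long Relaxing Steps, Under Constant Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dembo and Sahi proved that the limit points of a feasible descent method are optimal under three conditions: gradient-related steps, the manifold minimization principle, and sufficiently-long relaxing steps. We show that the third condition can be deleted whenever the constraints have constant rank. This covers all linear constraints, however degenerate, and all nonlinear constraints with independent active gradients. For arbitrary constraints the condition can be weakened, but a convex example with a strictly feasible point shows that it cannot be deleted.

We also give a quantitative theorem. It assumes Lipschitz gradients, an objective bounded below, an angle condition and, for nonlinear constraints, constant rank on a compact level set. With a suitable relaxation test, only $O(\epsilon^{-2})$ major iterates then have an optimality residual above $\epsilon$, however short the relaxing steps are. The constant is exponential in the number of constraints dropped in one step, and this is unavoidable within the framework.

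## 1. Introduction

We study the constrained nonlinear program

$$\textbf{CNLP}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\in E),\qquad c_i(x)\ge 0\ \ (i\in I),$$

where $E$ and $I$ are finite, $m=|I|$, and all functions are continuously differentiable on $R^n$.

Dembo and Sahi [6] treat the form of CNLP in which the inequalities are bounds. They describe a feasible descent method as an alternation of *relaxing* steps, which may leave active constraints, and *restricted* steps, which may not. Their main result, Theorem 3.1 of [6], states that limit points are optimal if

1. the steps are gradient-related;
2. the test for relaxing constraints satisfies the manifold minimization principle; and
3. the relaxing steps do not shrink to zero near a nonoptimal critical point of a restricted problem.

The third condition is the awkward one, because a linesearch that stops at the first new constraint does not control the length of its step. The remedies discussed in [6] are to assume strict complementarity, to restrict which multipliers may be dropped, to project onto the feasible set, or to use $\epsilon$-active sets.

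We prove that **under constant rank the first two conditions suffice** (Theorem 3.1). Constant rank is needed only at the limit point, and the gradients need not be Lipschitz. Without any constraint qualification, but with Lipschitz gradients, it is enough that the relaxing steps are not $O(\|x_k-\bar x\|^2)$ near the limit $\bar x$. This threshold is sharp.

We then bound the full optimality residual by reduced gradients and the decrease achieved in one major iteration (Theorem 4.1). Under the assumptions of Section 4, this gives iteration bounds and convergence rates for methods that simply stop at blocking constraints. Section 5 compares these results with later work, of which the closest is that of Du and Zhang [7] and of Rinaldi and Zeffiro [13].

## 2. Background and Notation

Let $X$ be the feasible set and $g=\nabla f$. Norms are Euclidean. For an index set $A$, let $c_A$ be the vector of the corresponding constraints and $J_A$ its Jacobian. Put

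$$M_A=\{x: c_A(x)=0\},\qquad N_A(x)=\operatorname{range}J_A(x)^\top .$$

**Definition 2.1 (Active set and critical points)**

*The active set at $x\in X$ is $\mathcal A(x)=E\cup\{i\in I:c_i(x)=0\}$. The restricted problem $R(A)$ is to minimize $f$ on $M_A$. A point $x\in M_A$ is* **critical** *for $R(A)$ if $g(x)\in N_A(x)$.*

**Definition 2.2 (Residuals and optimal points)**

*For $x\in X$, let $\mathcal K(x)$ be the cone of vectors $\sum_{i\in\mathcal A(x)}\lambda_i\nabla c_i(x)$ with $\lambda_i\ge0$ for $i\in I$. Put*

$$r(x)=\operatorname{dist}\big(g(x),N_{\mathcal A(x)}(x)\big),\qquad \chi(x)=\operatorname{dist}\big(g(x),\mathcal K(x)\big).$$

*The point $x$ is* **optimal** *if $\chi(x)=0$.*

Thus $r$ is the norm of the reduced gradient, $\chi$ is the Karush-Kuhn-Tucker residual, and $r\le\chi$. As in [6], "optimal" means first-order optimal.

**Definition 2.3 (Constant rank)**

*The constraints have* **constant rank** *at $\bar x\in X$ if, for each $A$ with $E\subset A\subset\mathcal A(\bar x)$, the rank of $J_A$ is constant near $\bar x$.*

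This is the relaxed form [12] of Janin's condition [10]. It holds for affine constraints and at points where the active gradients are independent. Our convergence theorem needs only the following consequence, a version of linear regularity [2].

**Definition 2.4 (Clean point)**

*A point $\bar x\in X$ is* **clean** *if there is a constant $K$ such that, for all feasible $x,y$ near $\bar x$, some $w\in M_{\mathcal A(x)\cup\mathcal A(y)}$ satisfies $\|w-x\|\le K\|x-y\|$. The point $w$ need not be feasible.*

The next lemma collects standard consequences of constant rank.

**Lemma 2.1 (Constant rank ⇒ clean)**

Suppose the constraints have constant rank at $\bar x$. Then:

(a) for $E\subset A\subset\mathcal A(\bar x)$, the positive singular values of $J_A$ are bounded away from zero near $\bar x$;

(b) $\bar x$ is clean;

(c) if feasible points $y_j\to\bar x$ satisfy $\chi(y_j)\to0$, then $\bar x$ is optimal.

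**Proof:**

(a) Singular values are continuous, and the number of positive ones is constant.

(b) Fix $A$ as in (a). The rank theorem gives local $C^1$ diffeomorphisms $\phi,\psi$ with $\phi(\bar x)=0$, $\psi(0)=0$ and $\psi(c_A(\phi^{-1}(u,v)))=(u,0)$. For $x=\phi^{-1}(u,v)$ near $\bar x$, the point $w=\phi^{-1}(0,v)$ lies in $M_A$, and $\|w-x\|=O(\|u\|)=O(\|c_A(x)\|)$.

For feasible $x,y$ near $\bar x$, the set $A=\mathcal A(x)\cup\mathcal A(y)$ is one of the finitely many sets in (a). Each component of $c_A$ vanishes at $x$ or at $y$, so $\|c_A(x)\|=O(\|x-y\|)$.

(c) Let $v_j$ be the point of $\mathcal K(y_j)$ nearest to $g(y_j)$. Apply Carathéodory's theorem modulo $N_E(y_j)$. It gives $v_j=J_{E\cup S}(y_j)^\top\lambda$ with $\lambda_S\ge0$, where $S$ is a set of active inequalities whose gradients are independent modulo $N_E(y_j)$. Every solution $\lambda$ of this equation has the same part $\lambda_S$. We may therefore take the solution of least norm, which is bounded by (a). Passing to a subsequence on which $S$ is constant and $\lambda$ converges, we obtain $g(\bar x)\in\mathcal K(\bar x)$.

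Q.E.D.

## 3. Global Convergence Without Long Relaxing Steps

A **step** goes from $y\in X$ to $y^+=y+p\in X$ and satisfies $g(y)^\top p<0$. It may be found along a line or along an arc. It is **restricted** if $\mathcal A(y)\subset\mathcal A(y^+)$. A **relaxing** step is free of this requirement, and it **drops** the constraints in $\mathcal A(y)\setminus\mathcal A(y^+)$.

**Definition 3.1 (Acceptable steps)**

*Fix $0<\gamma<\beta<1$ and consider the conditions*

$$\text{(GA1)}\quad f(y^+)\le f(y)+\gamma\, g(y)^\top p,\qquad\qquad \text{(GA2)}\quad g(y^+)^\top p\ge\beta\, g(y)^\top p .$$

*A step is* **full** *if it satisfies both. It is* **blocked** *if it satisfies GA1 and makes a new constraint active. It is* **acceptable** *if it is full or blocked.*

The following is Framework #1 of [6], except that we require only GA1. Acceptability is needed later, to count minor steps, and both of our examples use acceptable steps.

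**Algorithmic Framework**

> **START** with $x_0\in X$ and $k=0$.
>
> **(Major iteration)** **IF** $x_k$ is optimal **THEN** stop.
>
> **ELSE** take a relaxing step $p_k$ satisfying GA1 to $x_k^+=x_k+p_k$, and set $y\leftarrow x_k^+$.
>
> **(Minor iterations)** **WHILE** the relaxation test fails at $y$, take a restricted step satisfying GA1 and set $y\leftarrow y^+$.
>
> Set $x_{k+1}\leftarrow y$, increase $k$ and repeat.

We assume that every major iteration finishes, and we write $\Delta_k=f(x_k)-f(x_{k+1})>0$. Asymptotic statements concern runs that do not stop. As in the proof in [6], the limit points considered are those of the major iterates $x_k$.

**Definition 3.2 (Gradient-related steps)**

*The steps are* **gradient-related** *if $\limsup g(y)^\top p/\|p\|<0$ along*

*(a) every subsequence of relaxing steps whose starting points converge to a nonoptimal point; and*

*(b) every subsequence of restricted steps whose starting points have a common active set $A$ and converge to a point that is not critical for $R(A)$.*

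The normalization by $\|p\|$ is the one used in the proof of Theorem 3.1 of [6]. It makes this a condition on directions alone.

**Definition 3.3 (Manifold minimization principle)**

*The principle holds if the limit of every convergent subsequence of major iterates with a common active set $A$ is critical for $R(A)$.*

We consider the following versions of the two relaxation tests in [6].

(i) **Forcing sequence.** The test is passed when $r(y)\le\eta_k$, where $\eta_k\to0$.

(ii) **One full step.** The test is passed as soon as a full restricted step has been taken, or $r(y)=0$.

Under constant rank, rule (i) implies the manifold minimization principle, because Lemma 2.1(a) bounds the least-squares multipliers. Rule (ii) is treated in Proposition 4.1.

We first show that Definitions 3.2 and 3.3 do not suffice for arbitrary constraints, even under convexity and Slater's condition.

**Example 3.1 (Jamming between two tangent faces)**

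In the variables $(t_1,t_2,u,v)$, minimize $f=5(t_1^2+t_2^2)-v$ subject to $v\le5$ and

$$\begin{aligned}c_1&=v+2u-t_1^2\ge0, &\qquad c_2&=v+u-2(t_1^2+t_2^2)\ge0,\\ c_3&=v-u-2(t_1^2+t_2^2)\ge0, & c_4&=v-2u-t_2^2\ge0 .\end{aligned}$$

The problem is convex, $X$ is compact, and $(0,0,0,1)$ is strictly feasible. The manifolds $M_{\{1,2\}}$ and $M_{\{3,4\}}$ are parametrized by

$$P(t)=(t_1,\,t_2,\,-t_1^2-2t_2^2,\,3t_1^2+4t_2^2),\qquad Q(t)=(t_1,\,t_2,\,2t_1^2+t_2^2,\,4t_1^2+3t_2^2).$$

For $0<\|t\|\le1$ the other constraints hold strictly at these points, and

$$f(P(t))=2t_1^2+t_2^2,\qquad f(Q(t))=t_1^2+2t_2^2 .$$

The origin is therefore critical for both restricted problems. It is not optimal, since increasing $v$ is feasible and decreases $f$.

For even $k$, put $s=2^{-k}$ and

$$x_k=P(s,0),\qquad x_k^+=Q(s,0),\qquad x_{k+1}=Q(0,s/2).$$

For odd $k$, use the images of these formulas under the symmetry $(t_1,t_2,u,v)\mapsto(t_2,t_1,-u,v)$ of the problem. It suffices to check even $k$.

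The relaxing step is $p_k=s^2(0,0,3,1)$. The objective is linear along it, $g(x_k)^\top p_k=-\|p_k\|/\sqrt{10}$, and it is blocked by $c_3$ and $c_4$.

The restricted step follows the image under $Q$ of a segment. Its displacement is $p=(-s,\,s/2,\,-7s^2/4,\,-13s^2/4)$, and

$$g(x_k^+)^\top p=-27s^2/4,\qquad f(x_k^+)-f(x_{k+1})=s^2/2,\qquad g(x_{k+1})^\top p>0 .$$

So it is full for $\gamma\le2/27$ and any $\beta$.

The run obeys rule (ii) and converges to the origin. Definition 3.2(a) holds, Definition 3.2(b) is vacuous, and the manifold minimization principle holds. Nevertheless the limit is not optimal. Observe that $\|p_k\|/\|x_k\|^2\to\sqrt{10}$.

In this example $f$ falls steeply between two faces on which the limit is critical. The proof below shows that every nonoptimal limit produces such a fall, and that it cannot occur at a clean point.

**Lemma 3.1 (Uniform slopes near a nonoptimal point)**

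Suppose the steps are gradient-related and the manifold minimization principle holds. Let $\bar x\in X$ be nonoptimal, and call an index set $A$ **flat** if $\bar x$ is critical for $R(A)$. Then there are an open ball $U$ about $\bar x$ and a number $\mu>0$ such that, in all sufficiently late major iterations:

(a) every major iterate in $U$ has a flat active set;

(b) $f(y)-f(y^+)\ge\mu\|y^+-y\|$ for every relaxing step from $y\in U$, and for every restricted step from $y\in U$ with $\mathcal A(y)$ not flat.

**Proof:**

If (a) failed for every ball, a subsequence of major iterates with non-flat active sets would converge to $\bar x$. One of these sets would recur infinitely often, contrary to Definition 3.3.

If (b) failed for every ball and every $\mu$, there would be a subsequence of steps of the stated kinds with $y\to\bar x$ and $(f(y)-f(y^+))/\|p\|\to0$. By GA1, $g(y)^\top p/\|p\|\to0$. A further subsequence has a single kind of step and a single active set, contrary to Definition 3.2.

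Q.E.D.

**Theorem 3.1 (Global Convergence)**

Consider a run of the framework with gradient-related steps that satisfies the manifold minimization principle. Let a subsequence $\{x_k\}_{k\in S}$ of major iterates converge to $\bar x$. Then $\bar x$ is optimal in each of the following cases.

(a) The point $\bar x$ is clean. In particular, it suffices that the constraints have constant rank at $\bar x$. **No condition on the lengths of the steps is required.**

(b) The ratio $\|p_k\|/\|x_k-\bar x\|$ does not tend to zero on $S$.

(c) The gradients of $f$ and the $c_i$ are Lipschitz near $\bar x$, and $\|p_k\|/\|x_k-\bar x\|^2$ is unbounded on $S$.

**Proof:**

The values $f(x_k)$ decrease strictly to $f(\bar x)$. Hence $x_k\ne\bar x$ and $\Delta_k\to0$. **Assume that $\bar x$ is not optimal**, and take $U$ and $\mu$ from Lemma 3.1.

For each flat $A$, choose $\lambda$ with $g(\bar x)=J_A(\bar x)^\top\lambda$ and put $\mathcal L_A=f-\lambda^\top c_A$. Then $\mathcal L_A=f$ on $M_A$ and $\nabla\mathcal L_A(\bar x)=0$. The mean value theorem for $\mathcal L_A$ gives

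$$f(x)-f(w)=o(\|x-w\|)\qquad\text{as }x,w\to\bar x\text{ in }M_A. \tag{1}$$

This is uniform over the finitely many flat sets.

*Case (a).* Take $k\in S$ so large that Lemma 3.1 applies and $\|x_k-\bar x\|+\Delta_k/\mu$ is less than the radius of $U$. List the points of major iteration $k$ as

$$y_0=x_k,\quad y_1=x_k^+,\quad\dots,\quad y_l=x_{k+1}.$$

Let $j\ge1$ be the first index such that $\mathcal A(y_j)$ is flat or $j=l$.

Suppose $1\le i\le j$ and $y_0,\dots,y_{i-1}\in U$. Then Lemma 3.1(b) applies to each of the first $i$ steps. Adding the inequalities gives

$$\mu\|y_i-x_k\|\le f(x_k)-f(y_i)\le\Delta_k, \tag{2}$$

so $y_i\in U$. By induction, (2) holds for $z_k=y_j$, and $z_k\in U$.

The set $\mathcal A(x_k)$ is flat by Lemma 3.1(a). The set $\mathcal A(z_k)$ is flat as well, either by the choice of $j$ or because $z_k=x_{k+1}\in U$. Put $d_k=\|z_k-x_k\|$. Then $d_k>0$ by strict descent, and $d_k\to0$ by (2).

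Since $\bar x$ is clean, there is $w_k\in M_{\mathcal A(x_k)}\cap M_{\mathcal A(z_k)}$ within $(K+1)d_k$ of both $x_k$ and $z_k$. Applying (1) twice gives

$$f(x_k)-f(z_k)=[f(x_k)-f(w_k)]+[f(w_k)-f(z_k)]=o(d_k).$$

But (2) says that $f(x_k)-f(z_k)\ge\mu d_k$, a contradiction.

*Cases (b) and (c).* For large $k\in S$ the set $A=\mathcal A(x_k)$ is flat, and

$$\mu\|p_k\|\le f(x_k)-f(x_k^+)\le f(x_k)-f(\bar x)=\mathcal L_A(x_k)-\mathcal L_A(\bar x).$$

The right side is $o(\|x_k-\bar x\|)$, which contradicts (b). With Lipschitz gradients it is $O(\|x_k-\bar x\|^2)$, which contradicts (c).

Q.E.D.

**Remark 3.1**

The third condition of [6] says that $\|p_k\|\not\to0$ on $S$ when $\bar x$ is not optimal, so case (b) contains the theorem of [6]. Example 3.1 shows that "unbounded" in case (c) cannot be replaced by "bounded away from zero". The example persists in the format of [6]: adding slack variables leaves $g^\top p$ unchanged and alters distances by a bounded factor.

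## 4. Conditions that Guarantee a Rate of Convergence

Let $\Omega=\{x\in X:f(x)\le f(x_0)\}$ and $F=f(x_0)-\inf_X f$. **Throughout this section we assume one of the following.**

**(A)** The constraints are affine, $g$ is Lipschitz on $X$, and $F<\infty$.

**(B)** The set $\Omega$ is compact, the gradients of $f$ and the $c_i$ are locally Lipschitz, and the constraints have constant rank at every point of $\Omega$.

**Definition 4.1 (Angle condition)**

*The steps satisfy the* **angle condition** *with constant $\theta\in(0,1]$ if*

$$-g(y)^\top p\ge\theta\,\chi(y)\|p\|\ \text{ for relaxing steps},\qquad -g(y)^\top p\ge\theta\, r(y)\|p\|\ \text{ for restricted steps}.$$

For linear constraints the first inequality is the angle condition of [13].

To compare two faces we use their common normal vectors. For $x,y\in\Omega$ put

$$H(x,y)=N_{\mathcal A(x)}(x)\cap N_{\mathcal A(y)}(x),\qquad \delta(x,y)=\operatorname{dist}\big(g(x),H(x,y)\big).$$

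Both subspaces are evaluated at $x$.

**Lemma 4.1 (Comparison of two faces)**

There are constants $\rho>0$, $\kappa\ge1$ and $\Lambda>0$ such that $g$ is $\Lambda$-Lipschitz on $\Omega$ and, for $x,y\in\Omega$ with $d=\|x-y\|$,

$$\operatorname{dist}\big(g(x),N_{\mathcal A(y)}(x)\big)\le r(y)+\Lambda d. \tag{3}$$

If moreover $d\le\rho$, then

$$\delta(x,y)\le\kappa\,\big(r(x)+r(y)+\Lambda d\big), \tag{4}$$

$$|f(x)-f(y)|\le\big(\delta(x,y)+\Lambda d\big)\,d. \tag{5}$$

Under (A), $\Lambda$ may be any positive Lipschitz constant of $g$ on $X$, and $\rho$ depends only on the constraints. We may then take $\kappa=1+G/\sigma$, where $[\sigma,G]$ contains the positive singular values of all the matrices $J_A$.

**Proof:**

Write $A=\mathcal A(x)$ and $B=\mathcal A(y)$. We first choose $\rho,\sigma,G>0$ so that $d\le\rho$ implies:

- the positive singular values of $J_A(x)$, $J_B(x)$ and $J_{A\cup B}(x)$ lie in $[\sigma,G]$;
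- there is a point $w\in M_{A\cup B}$, which under (B) satisfies $\|w-x\|\le Kd$ for a fixed $K$.

Under (A) there are finitely many matrices. Each inconsistent affine system $c_C=0$ has $\inf\|c_C\|>0$, whereas $\|c_{A\cup B}(x)\|\le Gd$. So $M_{A\cup B}$ is nonempty if $\rho$ is small. Under (B), cover $\Omega$ by finitely many neighborhoods from Lemma 2.1, each so small that constraints inactive at its center stay inactive in it. Take $\rho$ below a Lebesgue number of the cover.

*Proof of (3).* The first property, applied to the pair $(y,y)$, gives $\lambda$ with $\|g(y)-J_B(y)^\top\lambda\|=r(y)$ and $\|\lambda\|\le\|g(y)\|/\sigma$. Then

$$\|g(x)-J_B(x)^\top\lambda\|\le r(y)+\|g(x)-g(y)\|+\|J_B(x)-J_B(y)\|\,\|\lambda\|.$$

The last term is zero under (A) and uniformly $O(d)$ under (B).

*Proof of (4).* Let $u$ and $v$ be the projections of $g(x)$ on $N_A(x)$ and $N_B(x)$. By (3), $\|u-v\|\le r(x)+r(y)+\Lambda d$. Write $u-v=J_{A\cup B}(x)^\top\xi$ with $\|\xi\|\le\|u-v\|/\sigma$. The vector

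$$u-J_A(x)^\top\xi_A=v+J_{B\setminus A}(x)^\top\xi_{B\setminus A}$$

lies in $H(x,y)$. Its distance from $g(x)$ is at most $r(x)+(G/\sigma)\|u-v\|$. This gives (4) with $\kappa=1+G/\sigma$.

*Proof of (5).* Let $h$ be the projection of $g(x)$ on $H(x,y)$. Then $h=J_A(x)^\top\lambda=J_B(x)^\top\lambda'$, with both multipliers of norm at most $\|g(x)\|/\sigma$. Hence

$$h^\top(y-x)=\lambda^\top J_A(x)(w-x)+\lambda'^\top J_B(x)(y-w).$$

Now $c_A$ vanishes at $x$ and $w$, and $c_B$ vanishes at $y$ and $w$. Under (A) both terms are therefore zero. Under (B) both are uniformly $O(d^2)$ by Taylor's theorem, since $y$ and $w$ lie within $(K+1)d$ of $x$.

Finally, $|(g(x)-h)^\top(y-x)|\le\delta(x,y)d$ and $f(y)-f(x)-g(x)^\top(y-x)=O(d^2)$. Under (A) this last remainder is at most $\Lambda d^2/2$ in absolute value. Enlarging $\Lambda$ under (B) gives (5).

Q.E.D.

The next theorem follows the average slope of $f$ through a major iteration. We lose a constant factor in our lower bound on that slope only when the space of common normals grows. This can happen at most once for each dropped constraint, however many minor steps are taken.

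**Theorem 4.1 (Reduced gradients control the optimality residual)**

Assume (A) or (B). Suppose the steps of major iteration $k$ satisfy the angle condition, and its relaxing step drops at most $q$ constraints. Then

$$\chi(x_k)\le\Gamma\,\max\Big\{r(x_k),\ r(x_{k+1}),\ \sqrt{\Lambda\Delta_k},\ \Delta_k/\rho\Big\},\qquad \Gamma=\frac{2}{\gamma\theta}\Big(\frac{4\kappa}{\gamma\theta}\Big)^{q}. \tag{6}$$

The bound with $q=n$ holds however many constraints are dropped.

**Proof:**

Let $\omega>0$ be the maximum in (6). Put $\nu=\gamma\theta<1$ and $T_i=(4\kappa/\nu)^i$. **Assume that (6) fails**, so that $\nu\chi(x_k)>2T_q\omega$.

List the points of the major iteration as $y_0=x_k,\dots,y_l=x_{k+1}$. For $1\le j\le l$ define the path length and the average slope

$$\ell_j=\sum_{i<j}\|y_{i+1}-y_i\|,\qquad a_j=\frac{f(y_0)-f(y_j)}{\ell_j}.$$

By GA1 and the angle condition,

$$a_1\ge\nu\chi(x_k)>(T_q+1)\omega,\qquad a_{j+1}\ge\min\{a_j,\ \nu r(y_j)\}\quad(1\le j<l). \tag{7}$$

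Put $H_j=H(y_0,y_j)$ and $\delta_j=\delta(y_0,y_j)$, and let $q_j$ be the codimension of $H_j$ in $N_{\mathcal A(y_0)}(y_0)$. Restricted steps keep all active constraints, so $H_1\subset H_2\subset\cdots$. The space $H_1$ contains the gradient at $y_0$ of every constraint in $\mathcal A(y_0)$ that was not dropped. Hence

$$q\ge q_1\ge q_2\ge\cdots\ge0 .$$

This is the only use of the bound on dropped constraints, and $q_1\le n$ always holds.

Whenever $a_j\ge\omega$, we have $\|y_j-y_0\|\le\ell_j\le\Delta_k/\omega\le\min\{\rho,\ \omega/\Lambda\}$. Then (5) and (4) give

$$\delta_j\ge a_j-\omega,\qquad r(y_j)\ge\delta_j/\kappa-2\omega. \tag{8}$$

Consider the statement

$$(S_j):\qquad q_j\ge1,\qquad \delta_j>T_{q_j}\,\omega,\qquad a_j>(T_{q_j-1}+1)\,\omega .$$

Its second part implies its first, because $q_j=0$ would give $\delta_j=r(y_0)\le\omega=T_0\omega$. By (7) and (8), $\delta_1>T_q\omega$, and so $(S_1)$ holds.

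Suppose $(S_j)$ holds, and write $T=T_{q_j-1}\ge1$. By (8),

$$r(y_j)>(4T/\nu-2)\,\omega\ge 2T\omega/\nu\ge(T+1)\,\omega/\nu .$$

In particular $r(y_j)>\omega\ge r(y_l)$, so $j<l$. By (7), $a_{j+1}>(T+1)\omega$. There are two possibilities.

1. If $q_{j+1}=q_j$, then $H_{j+1}=H_j$ and $\delta_{j+1}=\delta_j$. So $(S_{j+1})$ holds.
2. If $q_{j+1}<q_j$, then (8) gives $\delta_{j+1}>T\omega\ge T_{q_{j+1}}\omega$. This is the second part of $(S_{j+1})$, and it implies the first. The third part holds because $T\ge T_{q_{j+1}-1}$.

Thus $(S_j)$ implies both $j<l$ and $(S_{j+1})$. This is impossible, since $l$ is finite.

Q.E.D.

In the next three corollaries and in Proposition 4.1, the hypotheses of Theorem 4.1 are assumed for every $k$, with fixed $\theta$ and $q$.

**Corollary 4.1 (Convergence of residuals and of iterates)**

We have $\chi(x_k)\to0$ if and only if $r(x_k)\to0$. In that case every limit point of $\{x_k\}$ is optimal. If in addition $f$ and the $c_i$ are real analytic and a limit point $\bar x$ exists, then the whole sequence of major and minor iterates converges to $\bar x$.

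**Proof:**

Since $\sum\Delta_k\le F$ and $r\le\chi$, the first claim follows from (6). The second follows from Lemma 2.1(c).

For the third we use the argument of Absil, Mahony and Andrews [1]. For $E\subset A\subset\mathcal A(\bar x)$, constant rank makes $M_A$ an analytic manifold near $\bar x$, with normal spaces $N_A(y)$. Łojasiewicz's gradient inequality [11] for $f$ on this manifold gives $a\in(0,1)$ and $C>0$ such that

$$|f(y)-f(\bar x)|^{1-a}\le C\operatorname{dist}(g(y),N_A(y))\qquad\text{for }y\in M_A\text{ near }\bar x.$$

There are finitely many sets $A$. So, for common constants, $|f(y)-f(\bar x)|^{1-a}\le Cr(y)$ at all feasible $y$ in some ball about $\bar x$.

Every step satisfies $f(y)-f(y^+)\ge\gamma\theta r(y)\|p\|$. Put $\Phi(y)=(f(y)-f(\bar x))^a$. By concavity, each step starting in the ball satisfies

$$\Phi(y)-\Phi(y^+)\ge a\gamma\theta\|p\|/C.$$

Start from a major iterate $x_k$ sufficiently close to $\bar x$ and add these inequalities. By induction the later iterates stay in the ball, and their total path length is at most $C\Phi(x_k)/(a\gamma\theta)$. Hence they converge, necessarily to $\bar x$.

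Q.E.D.

**Corollary 4.2 (Complexity)**

Suppose that, for some $\tau\ge1$ and numbers $\eta_k\ge0$, the relaxation test ensures

$$r(x_{k+1})\le\max\{\eta_k,\ \tau\sqrt{\Lambda\Delta_k}\}\qquad\text{for all }k. \tag{9}$$

Then the number of indices $k\ge1$ with $\chi(x_k)>\epsilon$ is at most

$$2\,\#\{k:\eta_k>\epsilon/\Gamma\}+\frac{2\tau^2\Gamma^2\Lambda F}{\epsilon^2}+\frac{\Gamma F}{\rho\,\epsilon}. \tag{10}$$

If $\sum\eta_k^2<\infty$, this is $O(\epsilon^{-2})$ as $\epsilon\to0$.

**Proof:**

If $\chi(x_k)>\epsilon$, then (6) and (9) imply at least one of

$$\max\{\eta_{k-1},\eta_k\}>\frac{\epsilon}{\Gamma},\qquad \max\{\Delta_{k-1},\Delta_k\}>\frac{\epsilon^2}{\tau^2\Gamma^2\Lambda},\qquad \Delta_k>\frac{\rho\epsilon}{\Gamma}.$$

Count the indices of each kind, using $\sum\Delta_k\le F$.

Q.E.D.

Rule (i) satisfies (9) by definition. Rule (ii) satisfies it under an upper bound on the full steps.

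**Proposition 4.1 (One full step ⇒ condition (9))**

Suppose rule (ii) is used, the restricted steps are acceptable, and the full restricted steps satisfy $\|p\|\le D\,r(y)$ for a fixed $D$. Then (9) holds with

$$\eta_k=0,\qquad \tau=\frac{1+\Lambda D}{\theta\sqrt{\gamma(1-\beta)}},$$

and each major iteration has at most $m+2$ steps. Hence a point with $\chi\le\epsilon$ is reached in $O(\epsilon^{-2})$ steps in all.

**Proof:**

Each blocked restricted step adds an inequality to the active set, so a major iteration contains at most $m$ of them. If $r(x_{k+1})=0$, then (9) is trivial. Otherwise $x_{k+1}=y+p$ for a full restricted step. By GA2 and the angle condition,

$$(1-\beta)\theta\, r(y)\|p\|\le\big(g(y+p)-g(y)\big)^\top p\le\Lambda\|p\|^2 .$$

Then GA1 gives $\Delta_k\ge\gamma(1-\beta)\theta^2r(y)^2/\Lambda$. Since $\mathcal A(y)\subset\mathcal A(x_{k+1})$, inequality (3) gives $r(x_{k+1})\le(1+\Lambda D)\,r(y)$. These two estimates prove (9).

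Q.E.D.

**Corollary 4.3 (Rates for convex problems)**

Assume (A), and (9) with $\eta_k=0$. Let $f$ be convex, with minimum value $f^*$ on $X$ and solution set $X^*\neq\emptyset$. Put $e_k=f(x_k)-f^*$.

(a) If $\operatorname{dist}(x_k,X^*)\le R$ for all $k$, then $e_k=O(1/k)$.

(b) If $f(x)-f^*\ge\mu\operatorname{dist}(x,X^*)^2$ on $\Omega$ for some $\mu>0$, then $e_k\to0$ geometrically.

**Proof:**

For $x^*\in X^*$ and $v\in\mathcal K(x_k)$ we have $v^\top(x_k-x^*)\le0$. Convexity therefore gives $e_k\le\chi(x_k)\operatorname{dist}(x_k,X^*)$. By (6), (9) and $\Delta_k\le F$,

$$\chi(x_k)^2\le C\,(e_{k-1}-e_{k+1}),\qquad C=\Gamma^2\max\{\tau^2\Lambda,\ F/\rho^2\}.$$

In case (a), $e_{k+1}^2\le CR^2(e_{k-1}-e_{k+1})$. Treating the cases $e_{k+1}\ge e_{k-1}/2$ and $e_{k+1}<e_{k-1}/2$ separately gives

$$\frac1{e_{k+1}}-\frac1{e_{k-1}}\ge\min\Big\{\frac1{2CR^2},\ \frac1F\Big\}.$$

In case (b), $e_{k+1}\le e_k\le\chi(x_k)^2/\mu$, and so $e_{k+1}\le\frac{C}{C+\mu}\,e_{k-1}$.

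Q.E.D.

With the other parameters fixed, the leading term of (10) under rule (ii) has order $\theta^{-2q-4}\epsilon^{-2}$. The next example needs order $\theta^{-2q}\epsilon^{-2}$ major iterations. So the power of $\epsilon$ is exact, and the power of $\theta$ is correct to within an additive constant.

**Proposition 4.2 (Exponential dependence on $q$ is necessary)**

Let $q\ge2$, $0<\theta\le1/6$ and $0<\epsilon\le\beta/8$, and put

$$N=\left\lfloor\frac{\beta^2}{4\,(3\theta)^{2q}\,\epsilon^2}\right\rfloor .$$

There is a bound-constrained problem in $q+3$ variables that satisfies (A) with $\Lambda=1$, $\kappa=3$, $\rho=1/2$ and $F\le1$, and has the following property. The framework can perform $N$ major iterations under the hypotheses of Proposition 4.1, with $D=1$, while $\chi>\epsilon$ at every iterate.

**Proof:**

Put $b=3\theta\le1/2$ and $h=\epsilon b^q/\beta\le1/32$, so that $N=\lfloor1/(4h^2)\rfloor$. The variables are $u_0,u_1,v_0,\dots,v_{q-1}\in[0,1]$ and a free variable $t$. Let

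$$f=\varphi(t)-\epsilon\sum_{i=0}^{q-1}b^iv_i .$$

Here $\varphi'$ is continuous and linear between consecutive multiples of $h$. For $0\le j\le2N$, its value at $jh$ is $-\beta h=-\epsilon b^q$ if $j$ is even and $-h$ if $j$ is odd. It is constant for $t\le0$ and zero for $t\ge(2N+1)h$.

The gradient is 1-Lipschitz. From a starting point with $t=0$ we have $F\le2\epsilon+(2N+1)h^2\le1$. In Lemma 4.1 we may take $\sigma=1$, $G=2$ and $\rho=1/2$.

Let $w_i=h(b/2)^{q-i}$ for $1\le i\le q$, and let $\zeta>0$ be small. At $x_k$ we have $v=0$ and $t=2kh$, and $(u_0,u_1)$ is $(\zeta,0)$ or $(0,\zeta)$ according to the parity of $k$. Major iteration $k<N$ consists of the following straight steps.

1. The relaxing step exchanges the values of $u_0$ and $u_1$, raises $v_1$ to $w_1$, and raises $v_2,\dots,v_{q-1}$ to $\zeta$. It drops $q$ bounds and meets a bound on $u_0$ or $u_1$.
2. For $i=1,\dots,q-1$, a restricted step lowers $v_i$ from $w_i$ to $0$ and raises $v_{i+1}$ to $w_{i+1}$. For $i=q-1$ it increases $t$ by $w_q=h$ instead.
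3. A last restricted step increases $t$ by $h$.

Consider the steps in 1 and 2. The objective is linear in $u$ and $v$, and $\varphi'$ decreases on $[2kh,(2k+1)h]$. So these steps satisfy GA1, fail GA2, and are blocked.

The values of $\chi$ and $r$ at their starting points do not depend on $\zeta$. They satisfy $\chi(x_k)\le\epsilon/\sqrt{1-b^2}$, and $0<r\le\epsilon b^i/\sqrt{1-b^2}$ before the $i$th restricted step. As $\zeta\to0$, the slope $-g^\top p/\|p\|$ tends to $\epsilon b$ for the relaxing step, and to $\epsilon b^{i+1}/(2\sqrt{1+b^2/4})$ for the $i$th restricted step. The limiting ratios in the angle condition are thus at least

$$\frac b2\sqrt{\frac{1-b^2}{1+b^2/4}}>\frac b3=\theta .$$

Hence the angle condition holds for a small $\zeta$ independent of $k$.

Step 3 follows the negative reduced gradient, with $\|p\|=r=h$. It decreases $f$ by at least $\beta h^2>\gamma h^2$, and it satisfies GA2 with equality. It is therefore full, and it ends the major iteration.

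At every iterate $v_0=0$, $\partial f/\partial v_0=-\epsilon$ and $\partial f/\partial t\ne0$. Hence $\chi>\epsilon$.

Q.E.D.

## 5. Relationship to Other Algorithms

**Active-set strategies.** Wolfe [15] showed that a gradient method can jam if constraints are relaxed freely. Byrd and Shultz [4] prevent this for linear constraints by dropping a single constraint, chosen by the size of its multiplier, after a sufficiently long step. Dembo and Sahi [6] extend this rule to several constraints. Forsgren and Murray [8] give a Newton method for linear inequalities that deletes several constraints at once and has second-order limit points.

Theorem 3.1(a) concerns first-order optimality only, but it allows nonlinear constraints and places no rule on the set that is dropped. Multipliers remain a useful way to construct a gradient-related direction. They are no longer needed to control the length of the step.

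For example, on any polyhedron one may relax along the projection of $-g$ on the cone of feasible directions and stop at the first new constraint. This direction satisfies the angle condition with $\theta=1$. For bounds, it releases every variable whose partial derivative has the wrong sign.

**Rosen's directions.** Du and Zhang [7] proved global convergence of Rosen's gradient projection method [14] for linear constraints. Their proof also copes with arbitrarily short steps, and the device of adding slopes over consecutive steps, used in (2), comes from their slope lemmas. Our additions are the comparison of two faces through a common point and the induction on common normals. These handle general directions, multiple drops and curved constraints, and they yield rates.

To apply Section 4 to Rosen's directions, assume (A) with independent active gradients. Let $\lambda$ be the least-squares multipliers at $x$, and let $P_A$ project on the null space of $J_A$, where $A=\mathcal A(x)$. Restricted steps follow $-P_Ag$. So does the relaxing step if no inequality multiplier is negative, in which case $\chi=r$.

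Otherwise let $\lambda_i$ be the most negative inequality multiplier, and relax along

$$d=-P_{A\setminus\{i\}}\,g=-P_Ag-\lambda_iP_{A\setminus\{i\}}\nabla c_i .$$

The two terms are orthogonal, $\nabla c_i^\top d>0$, and $g^\top d=-\|d\|^2$. Moreover

$$\|d\|^2\ge r^2+\sigma^2\lambda_i^2,\qquad \chi^2\le r^2+mG^2\lambda_i^2,$$

where the second bound comes from replacing the negative inequality multipliers by zero. Thus we may take $q=1$, $\theta=1/(\kappa\sqrt m)$ and $\Gamma=8m\kappa^3/\gamma^2$.

When these directions are used as in Proposition 4.1, in place of Rosen's own switching test, the number of steps is $O(\epsilon^{-2})$. The constant is polynomial in $m$, $\kappa$ and $1/\rho$. The last two are condition numbers of the polyhedron and can be large.

**Projection and regularization methods.** The methods of Calamai and Moré [5] and of Hager and Zhang [9] leave a face by means of a projection on the whole feasible set. This secures progress directly, and it does not cover steps cut off at the first new constraint. Birgin and Martínez [3] obtain complexity bounds for an active-set method built on regularized models. Corollary 4.2 requires neither a projection on $X$ nor a regularized subproblem.

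**Short step chains.** The nearest quantitative result we know is that of Rinaldi and Zeffiro [13]. They obtain an $O(\epsilon^{-2})$ bound on the number of outer iterations over compact convex sets, under an angle condition. Their procedure freezes the gradient over a chain of short steps and confines the chain to a region built from the Lipschitz constant. Termination of the chain is a hypothesis, which they verify for Frank-Wolfe variants on polytopes.

Theorem 4.1 applies to the framework as it stands. The algorithm need not know $\Lambda$, the feasible set may be nonconvex, and rule (ii) limits a major iteration to $m+2$ steps.

## 6. Summary and Conclusions

Under constant rank, gradient-related steps and manifold minimization imply that all limit points of the major iterates are optimal. The third condition of Dembo and Sahi has a role only at points that are not clean, such as the tangency in Example 3.1. Table 6.1 lists the results.

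**Table 6.1 What is required of the length of the relaxing steps**

| Setting | Requirement on $\Vert p_k\Vert$ | Conclusion |
|---|---|---|
| Definitions 3.2 and 3.3, as in [6] | Does not tend to zero near a nonoptimal limit | Limit is optimal |
| Definitions 3.2 and 3.3, Lipschitz gradients | Not $O(\Vert x_k-\bar x\Vert^2)$, which is sharp | Limit is optimal |
| Definitions 3.2 and 3.3, constant rank at the limit | None | Limit is optimal |
| (A) or (B), angle condition | None | $\chi(x_k)\to0$ if and only if $r(x_k)\to0$ |
| The same, with (9) and $\sum\eta_k^2<\infty$ | None | $O(\epsilon^{-2})$ major iterates have $\chi>\epsilon$ |

The lower bound of Proposition 4.2 uses the freedom left by the angle condition. We have not determined whether particular directions, such as steepest feasible descent, avoid the exponential dependence on $q$ on general polyhedra.
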